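# Doubly Exponential Convergence to the Pessimistic Error for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for pessimistic policy optimization have two terms: the uncertainty along a comparator policy, and an optimization error. For MDPs regularized toward the behavior policy, Deng et al. bound the second term by $O(K^{-1/2})$ after $K$ critic calls. We show that, with the same critic and the same uncertainty term, the optimization error can be made to decay doubly exponentially. For horizon $H$ and regularization weight $\lambda$, our algorithm reaches optimization error $\varepsilon$ within $O\big(\frac H\lambda\log\frac{H}{\max\{\varepsilon,\lambda\}}+\log\log(4+\frac\lambda\varepsilon)\big)$ calls, for small $\varepsilon/H$ and $\lambda/H$. The guarantee holds for one stationary policy, against all comparators and from all states, even if the critic changes its errors adversarially between calls. We also prove that no algorithm, deterministic or randomized, improves this count by more than a constant factor.

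## 1 Introduction

An offline reinforcement learning (RL) agent has a fixed dataset, which says little about most state-action pairs. Pessimism deals with this by subtracting an uncertainty $U(s,a)$ from each estimated Bellman backup. The learned policy then pays only for the uncertainty met by the policy it is compared with [2].

Deng et al. [1] combine pessimism with policy optimization and an annealed behavior cloning regularizer. Their main result, Theorem 3.3, bounds the regularized suboptimality of the best of $K$ iterates:

$$
\mathrm{SubOptGap}(K)=O\big(H^{3}\sqrt{\zeta/K}\big)+\varepsilon_{\rm Pess}.\tag{1}
$$

Here $H=(1-\gamma)^{-1}$. The term $\varepsilon_{\rm Pess}$ is the discounted sum of $2U$ along the optimal policy, and $\zeta$ is at least the discounted KL divergence of that policy from the behavior policy. The rate $K^{-1/2}$ recurs in other analyses of pessimistic actor-critic methods [3], [4], [5].

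Much faster rates are known when the critic is accurate everywhere [6], [7], [8]. A pessimistic critic is not. Its error can be of order $H$ on poorly covered pairs and can change at every call, so sup-norm error bounds say nothing.

In this paper, we determine how many critic calls are needed to reach $\varepsilon_{\rm Pess}$. We propose envelope policy optimization (EPO). Its optimization error decays geometrically during the first $K_0=O(\frac H\lambda\log\frac{6H}\lambda)$ calls, and afterwards it is at most

$$
\lambda\cdot 2^{-2^{K-K_0}}.
$$

The coefficient of $\varepsilon_{\rm Pess}$ remains exactly one. No coverage condition is needed, and nothing depends on the number of states or actions. Two lower bounds show that both the length of the first phase and the doubly exponential rate are optimal. When the weight is annealed in stages, EPO also improves $K^{-1/2}$ to $K^{-1}\log K$ for the unregularized objective.

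## 2 Preliminaries

In this section, we define the regularized problem and state what is required of the critic.

### 2.1 The Offline RL Problem

Consider an MDP with finite state and action spaces, transition kernel $P$, reward $r\in[0,1]$ and discount $\gamma\in(0,1)$. Let $H=(1-\gamma)^{-1}$, and let $\pi_0$ be the behavior policy. At a state $s$ we consider only actions in the support of $\pi_0(\cdot\mid s)$. For $\lambda\in(0,1]$, the regularized values are

$$
V^\pi_\lambda(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\Big(r(s_t,a_t)-\lambda\log\frac{\pi(a_t\mid s_t)}{\pi_0(a_t\mid s_t)}\Big)\,\Big|\,s_0=s\Big],\qquad Q^\pi_\lambda=r+\gamma PV^\pi_\lambda .
$$

We write $\pi^*$ for the regularized optimal policy and $V_0^\pi$ for the unregularized value.

The action average $E_\pi Q$ and the divergence $\mathrm{KL}(\pi\|\pi')$ are functions of the state. Inequalities between functions are pointwise. Define

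$$
\operatorname{lse}Q=\lambda\log E_{\pi_0}e^{Q/\lambda},\qquad \pi[Q]=\pi_0\,e^{(Q-\operatorname{lse}Q)/\lambda}.
$$

For every $\pi$ and $Q$,

$$
E_\pi Q-\lambda\mathrm{KL}(\pi\|\pi_0)=\operatorname{lse}Q-\lambda\mathrm{KL}(\pi\|\pi[Q]).\tag{2}
$$

### 2.2 Pessimism

The dataset is accessed through a critic. In call $k=0,1,\dots$, the actor submits a policy $\pi_k$ and receives a function $Q_k$. Put

$$
V_k=E_{\pi_k}Q_k-\lambda\mathrm{KL}(\pi_k\|\pi_0).
$$

**Assumption 2.1 (Pessimistic Critic).** There is a function $U\ge0$ such that, with probability at least $1-\xi$, every call satisfies $|Q_k|\le H$ and

$$
r+\gamma PV_k-2U\;\le\;Q_k\;\le\;\max\{0,\ r+\gamma PV_k\}.\tag{3}
$$

The proof of (1) in [1, Appendix A] uses two properties of the critic: $|Q_k|\le H$ and $0\le r+\gamma PV_k-Q_k\le2U$. These imply Assumption 2.1. We also permit truncation at zero, so that a valid answer exists even for a policy with a very large KL cost.

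The pessimistic error of a comparator $\pi$ is

$$
\varepsilon_{\rm Pess}(\pi;s)=\sum_{t\ge0}2\gamma^t\,\mathbb E_\pi[U(s_t,a_t)\mid s_0=s].
$$

The term in (1) is $\varepsilon_{\rm Pess}(\pi^*;s_0)$.

## 3 Envelope Policy Optimization for Offline RL

Section 3.1 illustrates the difficulty. Section 3.2 describes the algorithm, and Section 3.3 states the results.

### 3.1 A Motivating Example

Suppose an action leads uniformly to one of $K$ states, each with two actions of reward $1$. In call $k$, the critic reports $0$ for the action that $\pi_k$ favors at the $k$-th state, and it makes no other error. Every call then understates the average value of these states by at least $1/(2K)$. Yet the comparator that takes the other action at each state meets no critic error.

Regularization changes the balance. If $\pi_0$ is uniform, this comparator pays $\lambda\log2$ for avoiding the uncertain action. That cost exceeds $1/(2K)$ once $K$ is of order $1/\lambda$. This suggests a slow initial phase whose length is set by $\lambda$, followed by much faster convergence.

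### 3.2 Envelope Policy Optimization

Set

$$
\beta=\frac1{24H},\qquad u(x)=-e^{-\beta(x+3H)},\qquad K_0=\Big\lceil\frac{360H}{\lambda}\log\frac{6H}{\lambda}\Big\rceil .
$$

**Algorithm 1 (EPO).** Start from the behavior policy $\pi_0$ and $\bar Q_0=0$. For $k=0,\dots,K-1$:

1. Submit $\pi_k$, receive $Q_k$, and set $\bar Q_{k+1}=\max\{\bar Q_k,Q_k\}$.
2. If $k+1<K_0$, set
$$
\pi_{k+1}\propto\pi_k\exp\Big(u\big(Q_k-\lambda\log\tfrac{\pi_k}{\pi_0}\big)\Big).\tag{4}
$$
3. Otherwise set $\pi_{k+1}=\pi[\bar Q_{k+1}]$.

Return $\bar\pi_K=\pi[\bar Q_K]$.

**Policy Evaluation.** The envelope $\bar Q_k$ keeps the largest estimate seen at each pair. By pessimism, it is a lower bound on the true Q-function of $\pi[\bar Q_k]$. The actor does not need to know $U$.

**Policy Improvement.** With a linear $u$, update (4) would be the state-wise proximal update analyzed in [1]. We choose $u$ so that $e^u$ is concave. This removes the second-order term that leads to the rate $K^{-1/2}$. The second phase is soft policy iteration on the envelope.

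### 3.3 Theoretical Results

**Convergence Analysis.** Our main result is the following.

**Theorem 3.1.** *Under Assumption 2.1, with probability at least $1-\xi$, the output of EPO satisfies, for all policies $\pi$ and all states $s$,*

$$
V^\pi_\lambda(s)-V^{\bar\pi_K}_\lambda(s)\le\varepsilon_{\rm Pess}(\pi;s)+
\begin{cases}
\dfrac{H}{e^{\lambda K/(60H)}-1},&1\le K\le K_0,\\[2ex]
\lambda\cdot2^{-2^{K-K_0}},&K\ge K_0.
\end{cases}
$$

For $K\ge K_0$, the output is the last iterate $\pi_K$. Taking $\pi=\pi^*$ and holding the weight at $\lambda$, we obtain, in the notation of (1),

$$
\mathrm{SubOptGap}(K+1)\le\varepsilon_{\rm Pess}+\lambda\cdot 2^{-2^{K-K_0}}.
$$

The usual analysis of Newton's method does not apply to the second phase, because the estimates $Q_k$ need not converge. We compare the envelope with the optimal Q-function for the reward $r-2U$. Where the envelope exceeds this benchmark, it can attract the actor to actions that the critic later marks down. But the same excess certifies that the true value is above the benchmark. We show that after the first phase this gain pays for the loss, and what remains is squared at every call.

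**Lower Bounds.** An *actor* is any randomized procedure that knows the state and action spaces, $\pi_0$, $\gamma$, $\lambda$ and $U$. It learns about $r$ and $P$ only through the critic, and it returns a policy $\hat\pi$. Its optimization error is

$$
\mathrm{Err}=\mathbb E\big[V^{\pi^*}_\lambda(s_0)-V^{\hat\pi}_\lambda(s_0)\big]-\varepsilon_{\rm Pess}(\pi^*;s_0).
$$

An *instance* consists of an MDP, $\pi_0$, $s_0$, $U$, and a critic satisfying Assumption 2.1 with $\xi=0$.

**Theorem 3.2.** *Let $\gamma\ge1/2$ and $\lambda\in(0,1]$. For every actor making $K$ calls:*

*(a) some instance has $\mathrm{Err}\ge\frac H{32}e^{-32\lambda K/H}-\lambda\big(3+\log\frac H\lambda\big)$;*

*(b) some instance has $\mathrm{Err}\ge\lambda\cdot2^{-2^{K+4}}$.*

**Corollary 3.3.** *Let $\gamma\ge1/2$, $\lambda\in(0,1]$, $\varepsilon>0$ and $\max\{\varepsilon,\lambda\}\le10^{-6}H$. The least number of calls with which an actor can guarantee $\mathrm{Err}\le\varepsilon$ on all instances is, up to absolute constants,*

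$$
\frac H\lambda\log\frac H{\max\{\varepsilon,\lambda\}}+\log\log\Big(4+\frac\lambda\varepsilon\Big).
$$

*EPO attains this order.*

**Annealing.** The analysis in [1] multiplies $\lambda$ by a factor $\alpha\in(0,1)$ after every call. We instead hold it fixed within stages, as the practical algorithm of [1] does. Fix an integer $J\ge0$. Stage $j=0,1,\dots$ runs EPO with $\lambda_j=\alpha^j$ for $K_0(\lambda_j)+J$ calls and returns $\hat\pi_j$. Write

$$
\mathcal K(\pi;s)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[\mathrm{KL}(\pi\|\pi_0)(s_t)\mid s_0=s].
$$

**Corollary 3.4.** *Suppose Assumption 2.1 holds jointly for all stages, with the same $U$. With probability at least $1-\xi$, for all $j$, $\pi$ and $s$,*

$$
V^\pi_{\lambda_j}(s)-V^{\hat\pi_j}_{\lambda_j}(s)\le\varepsilon_{\rm Pess}(\pi;s)+\lambda_j2^{-2^J}.
$$

*Moreover, if $j$ is the last stage completed within $K$ calls in total, then*

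$$
V^\pi_0(s)-V^{\hat\pi_j}_0(s)\le\varepsilon_{\rm Pess}(\pi;s)+O_{\alpha,J}\Big(\frac{H(1+\mathcal K(\pi;s))\log K}{K}\Big).
$$

All proofs are in Appendix A.

## 4 Related Work

The closest work is [1], whose critic model and pessimistic error we adopt. Both build on the uncertainty quantifiers of [2]. Pessimistic actor-critic methods with $K^{-1/2}$ optimization error appear in [3] and [4], and [5] extends that rate to parametric policies. These three papers require pessimism only at the initial state. This is weaker than the pointwise condition used in [1] and here, and our upper bound does not cover it. We know of no published rate faster than $K^{-1/2}$ for an arbitrary critic satisfying Assumption 2.1.

For regularized MDPs, natural policy gradient and policy mirror descent converge linearly [6], [7], [8], even with one-step critic updates [9]. Soft policy iteration converges quadratically near the optimum [6], [10], [11], and this fact motivates our second phase. Those results require exact updates, uniformly small critic errors, or data covering every pair.

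Geometric convergence is also available when one can iterate a pessimistic Bellman operator directly [12], [13]. If the critic evaluates one fixed penalized MDP, the problem reduces to exact planning, and Theorem 3.2(a) need not apply. Recent work shows that KL regularization improves the statistical term for particular tabular estimators [13], [14]. Our results concern the optimization term.

Several of our tools have earlier sources:

- Running maxima of lower estimates are used in [15], [12] and [14].
- The Jensen step behind (4) is the standard argument for exp-concave losses [16].
- Reweighting a policy by a transformed value goes back to reward-weighted regression [17].
- The telescoping of squares in Lemmas A.5 and A.6 resembles the total variance argument of [18].
- Lower bounds of order $\log\log(1/\varepsilon)$ are known for second-order convex optimization [19].

## 5 Conclusion

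With a pointwise pessimistic critic and a behavior cloning regularizer, the pessimistic error can be approached at a doubly exponential rate. We determined the number of critic calls this takes up to absolute constants, which we did not optimize. EPO updates each state separately, and the lower bounds use large state and action spaces. The optimal count for small MDPs, for restricted policy classes, and under pessimism only at the initial state is not settled here.

## References

[1] Z. Deng, Z. Fu, L. Wang, Z. Yang, C. Bai, T. Zhou, Z. Wang, J. Jiang. False correlation reduction for offline reinforcement learning. arXiv:2110.12468.

[2] Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.

[3] A. Zanette, M. Wainwright, E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. arXiv:2108.08812.

[4] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.

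[5] X. Li, Y. Zhang, N. Jiang. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811.

[6] S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. arXiv:2007.06558.

[7] G. Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. Mathematical Programming, 2023.

[8] W. Zhan, S. Cen, B. Huang, Y. Chen, J. Lee, Y. Chi. Policy mirror descent for regularized reinforcement learning: A generalized framework with linear convergence. arXiv:2105.11066.

[9] Q. Chen, W. Li, Y. Sun, K. Wei. Fast regularized policy mirror descent with one-step TD updates. arXiv:2609.39837.

[10] Z. Li et al. Bridging the gap between Newton-Raphson method and regularized policy iteration. arXiv:2310.07211.

[11] J. Liu, W. Li, K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372.

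[12] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS, 2021.

[13] A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.

[14] Y. Hao, G. Jiang, S. Qiu. Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839.

[15] A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS, 2018.

[16] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*, Chapter 3. Cambridge University Press, 2006.

[17] J. Peters, S. Schaal. Reinforcement learning by reward-weighted regression for operational space control. ICML, 2007.

[18] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

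[19] Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. Mathematical Programming, 2019.

## Appendix A: Theoretical Analysis and Proofs

### A.1 Proof of Theorem 3.1

We work on the event of Assumption 2.1, and write $x_\pm=\max\{\pm x,0\}$.

**The benchmark.** The map $Q\mapsto\max\{-H,\ r-2U+\gamma P\operatorname{lse}Q\}$ is a $\gamma$-contraction that preserves the bound $|Q|\le H$. Let $Q^\circ$ be its fixed point, and set

$$
W=\operatorname{lse}Q^\circ,\qquad\pi^\circ=\pi[Q^\circ],\qquad E^\circ=E_{\pi^\circ}.
$$

Then $|Q^\circ|,|W|\le H$. By (2), every $\pi$ satisfies $W\ge E_\pi[r-2U+\gamma PW]-\lambda\mathrm{KL}(\pi\|\pi_0)$. Iterating this inequality gives

$$
W\ge V^\pi_\lambda-\varepsilon_{\rm Pess}(\pi;\cdot).\tag{5}
$$

It therefore suffices to bound $W-V_\lambda^{\bar\pi_K}$.

For a function $h$ of the state, define

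$$
Th=\gamma\,\mathbf 1\{Q^\circ>-H\}\,Ph,\qquad Rh=E^\circ Th,\qquad\Gamma=\sum_{t\ge0}R^t .
$$

These operators are linear and monotone, and $\Gamma1\le H$. If $h\le Rh+b$, then $h\le\Gamma b$. Considering separately the pairs with $Q^\circ>-H$ and with $Q^\circ=-H$, we see that

$$
Q\ge\max\{-H,\ r-2U+\gamma PV\}\quad\Longrightarrow\quad Q^\circ-Q\le T(W-V).\tag{6}
$$

In particular, (6) applies to $(Q_k,V_k)$. We now state five lemmas, which are proved in Section A.4.

**Lemma A.1 (Envelope).** *For every $K$, we have $Q_\lambda^{\bar\pi_K}\ge\bar Q_K\ge0$ and $V_\lambda^{\bar\pi_K}\ge\operatorname{lse}\bar Q_K$.*

**Lemma A.2 (First Phase).** *For $1\le K\le K_0$, we have $\bar Q_K\ge Q^\circ-H/(e^{\lambda K/(60H)}-1)$.*

For the second phase, fix $K\ge K_0$ and put

$$
N=\frac{4H}\lambda,\qquad\Lambda=40NH,\qquad\eta=\frac1{288H^3\Lambda}=\frac{\lambda}{46080H^5}.
$$

For $K_0\le k\le K$, define

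$$
d_k=\frac{\bar Q_k-Q^\circ}\lambda,\qquad v_k=\log E^\circ e^{d_k}=\frac{\operatorname{lse}\bar Q_k-W}\lambda,\qquad n_k=(d_k)_-,\qquad\nu_k=E^\circ n_k^2 .
$$

Then $\pi_k=\pi^\circ e^{d_k-v_k}$, and $d_k$ is nondecreasing in $k$. Since $6^6=46656$, we have $H/((6H/\lambda)^6-1)\le\lambda\eta$. Lemma A.2 at $K_0$ and Jensen's inequality thus give

$$
-\eta\le d_k\le N,\qquad(v_k)_-\le\min\{\eta,\sqrt{\nu_k}\}.\tag{7}
$$

We measure the excess of the *final* envelope over the benchmark by

$$
y=(e^{d_K}-1)_+,\qquad\omega=y\min\{y,1\},\qquad p=\min\{1,E^\circ\omega\}.
$$

The *surplus* is $\sigma=\Gamma p$, and the *deficit* at call $k$ is $\Delta_k=\Gamma\nu_k$.

**Lemma A.3 (Reported Value).** *For $K_0\le k<K$, we have $(W-V_k)_+/\lambda\le\Lambda(\sigma+\Delta_k)$.*

**Lemma A.4 (True Value).** *We have $(V_\lambda^{\bar\pi_K}-W)/\lambda\ge\sigma/(24H^2)-\frac32\Delta_K$.*

**Lemma A.5 (Truncated Squares).** *If $h\ge0$, $Rh\le h$ and $c>0$, then $\Gamma E^\circ[\min\{c,Th\}^2]\le2cHh$.*

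Now we prove the theorem. The case $K\le K_0$ follows from (5) and Lemmas A.1 and A.2, since $\operatorname{lse}$ is monotone and commutes with adding constants.

For $K\ge K_0$, we show by induction on $k=K_0,\dots,K$ that

$$
\Delta_k\le\frac\sigma{36H^2}+\delta_k,\qquad\text{where }\delta_k=\frac{2^{-2^{k-K_0}}}{2H\Lambda^2}.\tag{8}
$$

At $k=K_0$, (7) gives $\Delta_k\le H\eta^2\le\delta_k$.

Suppose (8) holds for some $k<K$. Lemma A.3 gives $(W-V_k)/\lambda\le2\Lambda\sigma+\Lambda\delta_k$. Since $\bar Q_{k+1}\ge Q_k$, inequalities (6) and (7) imply

$$
n_{k+1}\le\min\{\eta,T(2\Lambda\sigma)\}+\Lambda\delta_k .
$$

Square this inequality and apply $\Gamma E^\circ$. Lemma A.5 applies to $2\Lambda\sigma$, because $R\sigma=\sigma-p\le\sigma$. We obtain

$$
\Delta_{k+1}\le8\eta H\Lambda\sigma+2H\Lambda^2\delta_k^2=\frac\sigma{36H^2}+\delta_{k+1},
$$

which proves (8).

Finally, substitute (8) at $k=K$ into Lemma A.4. The terms in $\sigma$ cancel, leaving

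$$
W-V_\lambda^{\bar\pi_K}\le\tfrac32\lambda\delta_K\le\lambda\,2^{-2^{K-K_0}}.
$$

Together with (5), this proves the theorem. ∎

### A.2 Proof of Theorem 3.2

In both parts we draw a random instance and bound the average error. Some realization then has at least that error. The notation introduced in each part is local to it.

#### A.2.1 Part (a)

If the claimed bound is not positive, an MDP with one state, one action and $U=0$ suffices. Assume it is positive. Then $\lambda\le H/32$.

**Parameters.** Put $B=H/4$ and $y_k=\frac B4(1-4\lambda/B)^k$. Then

$$
y_K\ge\tfrac H{16}e^{-32\lambda K/H}\ge\lambda .
$$

Choose rational numbers $p_k\in[y_k/B,2y_k/B]\subset(0,\frac12]$, and let $L_k=-\lambda\sum_{i<k}\log(1-p_i)$. Since $L_{k+1}-L_k\le2\lambda p_k\le y_k-y_{k+1}$, the sequence $L_k+y_k$ is nonincreasing. Hence $w=B-L_K-y_K$ satisfies

$$
\tfrac34B\le w\le B-\lambda,\qquad B(1-p_k)-L_k\le w\quad(k<K).\tag{9}
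$$

**The MDP.** The start state $s_0$ has $m=\lceil H/\lambda\rceil$ actions. One of them, $a^*$, is chosen uniformly at random and leads to the uniform distribution on states $x_1,\dots,x_n$. The others lead to a state $x_0$ with a single action.

The states $x_1,\dots,x_n$ share an action set $Z_0$, whose size makes $|Z_0|e^{-L_k/\lambda}$ an integer for every $k\le K$. Independently for each $i$, draw sets

$$
Z_0=Z_0^i\supset Z_1^i\supset\dots\supset Z_K^i,
$$

where $Z^i_{k+1}$ is a uniform subset of $Z^i_k$ of relative size $1-p_k$.

Rewards at $s_0,x_0,\dots,x_n$ are zero. Each action at $x_0,\dots,x_n$ leads to an absorbing state with a single action. The absorbing rewards are chosen so that the true action values are

$$
Q(x_0)=w+\lambda,\qquad Q(x_i,a)=B+B\,\mathbf 1\{a\in Z_K^i\}\quad(i\ge1).
$$

These rewards lie in $[0,1]$ because $2B/\gamma\le H$. Let $\pi_0$ be uniform. Let $2U=B$ at $x_0,\dots,x_n$, and $U=0$ elsewhere. Every policy then has $\varepsilon_{\rm Pess}(\pi;s_0)=\gamma B$.

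**The critic.** In call $k<K$, the critic is exact at absorbing states and reports $Q_k(x_i,a)=B\,\mathbf 1\{a\in Z^i_{k+1}\}$ for $i\ge1$. With $\bar v_k=\big(\frac1n\sum_{i=1}^nV_k(x_i)\big)_+$, it also reports

$$
Q_k(x_0)=\min\{w+\lambda,\bar v_k\},\qquad Q_k(s_0,a^*)=\gamma\bar v_k,\qquad Q_k(s_0,a)=\gamma Q_k(x_0)\quad(a\ne a^*).
$$

All answers lie in $[0,H]$. At $x_0,\dots,x_n$ they fall below the true values by an amount in $[0,B]$. At $s_0$ they equal $(r+\gamma PV_k)_+$. Thus (3) holds.

**The action $a^*$ stays hidden.** Consider a reference run in which the answer at $(s_0,a^*)$ is replaced by $\gamma Q_k(x_0)$. This run is independent of $a^*$. Condition on its history before call $k$, including $\pi_k$. The variables

$$
V_k(x_i)=B\,\pi_k(Z^i_{k+1}\mid x_i)-\lambda\mathrm{KL}(\pi_k\|\pi_0)(x_i)
$$

are then independent, and each has range at most $B$. By (2) and (9), each has conditional mean

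$$
B(1-p_k)\,\pi_k(Z_k^i\mid x_i)-\lambda\mathrm{KL}(\pi_k\|\pi_0)(x_i)\le\lambda\log\big(e^{(B(1-p_k)-L_k)/\lambda}+1\big)\le w+\lambda\log2 .
$$

For large $n$, Hoeffding's inequality shows that $\bar v_k\le w+\lambda$ for all $k<K$, with probability at least $1-\lambda/H$. On that event the actual and reference runs coincide. Therefore

$$
\mathbb E\,\hat\pi(a^*\mid s_0)\le\frac1m+\frac\lambda H\le\frac{2\lambda}H,
\qquad
\mathbb E\,V_\lambda^{\hat\pi}(s_0)\le\gamma(w+\lambda)+2B\cdot\frac{2\lambda}H=\gamma(w+\lambda)+\lambda .
$$

The policy that plays $a^*$ and then a uniform action in $Z^i_K$ has value $\gamma(2B-L_K)-\lambda\log m$. The average error is thus at least

$$
\gamma(y_K-\lambda)-\lambda\log m-\lambda\ \ge\ \frac{y_K}2-\lambda\Big(3+\log\frac H\lambda\Big).\qquad∎
$$

#### A.2.2 Part (b)

**The MDP.** There are layers $1,\dots,K+1$ of $n$ states each, where $4$ divides $n$. There is also an absorbing state with one action and reward zero. Each layered state has actions $a\in\{0,1\}$, and $\pi_0$ is uniform.

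Divide each layer into blocks of four states. Independently in each block, assign labels $t_s$ by a uniform permutation of $(-1,0,0,1)$. Put $\psi_s=2t_s^2-1$. Both $t$ and $\psi$ sum to zero on each block, and $\psi_st_s=t_s$.

In layer $1$, action $a$ earns $\lambda(1+at_s)/2$ and leads to the absorbing state. In layer $j+1$, it earns zero and leads to each $s'$ in layer $j$ with probability $(1+at_s\psi_{s'})/n$. Let $s_0$ be a fixed state of layer $K+1$. Let $U\equiv\vartheta$, for a small $\vartheta\in(0,0.3]$ chosen below.

By induction, the optimal action values in layer $j$ have the form $c_j+at_sb_j$. The corresponding state values are $c_j+t_sb_j/2+\lambda\log\cosh(t_sb_j/(2\lambda))$. Hence

$$
b_1=\frac\lambda2,\qquad b_{j+1}=\frac{\gamma\lambda}2\log\cosh\frac{b_j}{2\lambda}.
$$

Thus $0<b_j\le\lambda/2$. Since $\log\cosh x\ge x^2/3$ for $|x|\le1$, we have $b_{j+1}\ge b_j^2/(48\lambda)$. It follows that $b_{K+1}\ge48\lambda\cdot96^{-2^K}$.

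**The critic.** In a reference run, the answer to call $k$ is the exact regularized Q-function of $\pi_k$ in a modified MDP. In that MDP all rewards are lowered by $\vartheta$, and in layers $k+2$ and above both actions lead uniformly to the layer below. These answers satisfy $|Q_k|\le H$, because $\vartheta+\lambda\log2\le1$.

The answer depends only on $\pi_k$ and the labels of layers $1,\dots,k+1$. By induction, $\pi_k$ is independent of the labels above layer $k$. Likewise, $\hat\pi$ is independent of the labels of layer $K+1$.

The residual $r+\gamma PV_k-Q_k$ equals $\vartheta$ except in layers $j+1\ge k+2$, where it equals

$$
\vartheta+\frac{\gamma at_s}n\sum_{s'\in\text{layer }j}\psi_{s'}V_k(s').
$$

On layer $j$ we have $Q_k(s',a)=c+at_{s'}b$, where $c$ and $b$ are common to the layer and $|b|\le2H$. So the last sum is

$$
b\sum_{s'}t_{s'}\,\pi_k(1\mid s')-\lambda\sum_{s'}\psi_{s'}\,\mathrm{KL}(\pi_k\|\pi_0)(s').
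$$

Since $j\ge k+1$, the labels of layer $j$ are independent of $\pi_k$. Given $\pi_k$, each of these two sums consists of $n/4$ independent, bounded, centered block terms. For large $n$, Hoeffding's inequality shows that all residuals in all $K$ calls lie in $[0,2\vartheta]$, with probability at least $1-\vartheta$.

The actual critic gives the reference answer whenever it satisfies (3), and gives $Q_\lambda^{\pi_k}$ otherwise. It always satisfies Assumption 2.1, and the two runs agree with probability at least $1-\vartheta$.

**The error.** By (2) and Pinsker's inequality,

$$
V_\lambda^{\pi^*}(s_0)-V_\lambda^{\hat\pi}(s_0)\ge\lambda\mathrm{KL}(\hat\pi\|\pi^*)(s_0)\ge2\lambda\big(\hat\pi(1\mid s_0)-\pi^*(1\mid s_0)\big)^2 .
$$

Here $\pi^*(1\mid s_0)=\frac12+\frac12t_{s_0}\tanh\frac{b_{K+1}}{2\lambda}$, and $t_{s_0}$ has variance $\frac12$. In the reference run, $\hat\pi$ is independent of $t_{s_0}$. The right side then has mean at least

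$$
\frac\lambda4\tanh^2\frac{b_{K+1}}{2\lambda}\ge\frac{b_{K+1}^2}{32\lambda}\ge72\lambda\cdot96^{-2^{K+1}}.
$$

Passing to the actual run loses at most $2\lambda\vartheta$, and $\varepsilon_{\rm Pess}=2H\vartheta$. For small enough $\vartheta$, the average error is at least $\lambda\,96^{-2^{K+1}}\ge\lambda\,2^{-2^{K+4}}$. ∎

### A.3 Proof of Corollaries

*Proof of Corollary 3.3.* If $\varepsilon\ge\lambda$, Theorem 3.1 shows that $\lceil\frac{60H}\lambda\log(1+H/\varepsilon)\rceil\le K_0$ calls suffice. If $\varepsilon<\lambda$, then $K_0+\lceil\log_2\log_2(4+\lambda/\varepsilon)\rceil$ calls suffice.

Conversely, suppose $K$ calls suffice, and let $X=H/\max\{\varepsilon,\lambda\}\ge10^6$. The function $t\mapsto t(3+\log(H/t))$ increases on $(0,H]$. Theorem 3.2(a) therefore gives

$$
e^{32\lambda K/H}\ge\frac X{32(4+\log X)}\ge\sqrt X,
$$

so $K\ge\frac H{64\lambda}\log X$. If $\varepsilon<\lambda$, Theorem 3.2(b) also gives $K\ge\log_2\log_2(\lambda/\varepsilon)-4$. The first bound absorbs additive constants, so the two together prove the claim. ∎

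*Proof of Corollary 3.4.* The first bound is Theorem 3.1. We have $V_0^{\hat\pi_j}\ge V_{\lambda_j}^{\hat\pi_j}$ and $V_0^\pi=V^\pi_{\lambda_j}+\lambda_j\mathcal K(\pi;\cdot)$. Hence the unregularized gap is at most $\varepsilon_{\rm Pess}+\lambda_j(1+\mathcal K)$.

Stage $j+1$ is not completed, so summing the stage lengths gives

$$
K=O_J\Big(\frac{H}{(1-\alpha)\lambda_{j+1}}\log\frac{6H}{\lambda_{j+1}}\Big).
$$

Stage $j$ is completed, so $K\ge6H/\lambda_j$. These two facts imply $\lambda_j=O_{\alpha,J}(H\log K/K)$. ∎

### A.4 Proof of Lemmas

#### A.4.1 Proof of Lemma A.1

For $k<K$, identity (2) gives $V_k\le\operatorname{lse}Q_k\le\operatorname{lse}\bar Q_K$. Also $\operatorname{lse}\bar Q_K\ge0$. The upper bound in (3) then yields

$$
\bar Q_K\le r+\gamma P\operatorname{lse}\bar Q_K .
$$

By (2), the right side is the regularized evaluation operator of $\bar\pi_K$ applied to $\bar Q_K$. That operator is a monotone contraction, so $\bar Q_K\le Q_\lambda^{\bar\pi_K}$. Averaging under $\bar\pi_K$ and subtracting $\lambda\mathrm{KL}(\bar\pi_K\|\pi_0)$ gives the bound on $V_\lambda^{\bar\pi_K}$. ∎

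#### A.4.2 Proof of Lemma A.2

In this proof, $\pi_K$ denotes the result of update (4) even if $K=K_0$. This does not affect $\bar Q_K$. Put

$$
\ell_k=\lambda\log(\pi_k/\pi_0),\qquad q_k=Q_k-\ell_k,\qquad\tau=\beta\lambda,\qquad\rho=\lambda/(60H).
$$

**Boundedness.** We claim that $\ell_k(s,a)-\ell_k(s,a')\le2H$ for all $s,a,a'$. Since $E_{\pi_0}e^{\ell_k/\lambda}=1$, the claim implies $|\ell_k|\le2H$ and $|q_k|\le3H$.

The claim holds for $k=0$. Suppose it holds for $k$, and write $D=\ell_k(s,a)-\ell_k(s,a')$. Then $q_k(s,a)-q_k(s,a')\le2H-D$. As $0\le u'\le\beta$ on $[-3H,\infty)$, the new difference is at most $D+\tau(2H-D)\le2H$.

**A scalar inequality.** If $\beta z-\tau x\ge-\frac14$, then

$$
e^{\beta z-\tau x}\le\gamma e^{\beta z/\gamma}+1-\gamma+\frac\tau2\,(e^{-x}-1-x).\tag{10}
$$

For $x>2$, we have

$$
e^{\beta z}-e^{\beta z-\tau x}\ge\tau x\,e^{\beta z-\tau x}\ge\tfrac34\tau x\ge\tfrac\tau2(1+x).
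$$

Convexity gives $e^{\beta z}\le\gamma e^{\beta z/\gamma}+1-\gamma$, and (10) follows.

For $x\le2$, put $\theta=\tau H\le\frac14$ and $f(x)=e^{-x}-1+x$. Convexity gives

$$
e^{\beta z-\tau x}\le\gamma e^{\beta z/\gamma}+(1-\gamma)e^{-\theta x}.
$$

Since $(1-\gamma)\theta=\tau$, it remains to show that $f(\theta x)\le\frac\theta2f(x)$. The function $f(x)/x^2=\int_0^1(1-t)e^{-tx}\,dt$ is decreasing. It equals $\frac12$ at $0$ and exceeds $\frac14$ at $2$. Thus $f(\theta x)\le2\theta^2f(x)\le\frac\theta2f(x)$ for all $x\le2$, which proves (10).

**One step.** On $[-3H,\infty)$ we have $(e^u)''=\beta^2u(1+u)e^u\le0$. Since $E_{\pi_k}q_k=V_k$, Jensen's inequality bounds the normalizer in (4) by $e^{u(V_k)}$. With $x_k=\log(\pi^\circ/\pi_k)$, this means

$$
x_k-x_{k+1}\ge u(q_k)-u(V_k).
$$

Let $g_k=W-V_k$ and $z_k=Tg_k$. By (6) and the identity $Q^\circ=W+\lambda\log(\pi^\circ/\pi_0)$, we have $q_k\ge W-z_k+\lambda x_k$. Let $\kappa=e^{-\beta(W+3H)}$, a function of the state with values in $[\frac56,1]$. Since $u$ is increasing,

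$$
e^{\beta g_k}\le e^{\beta z_k-\tau x_k}+\frac{x_k-x_{k+1}}\kappa .\tag{11}
$$

We have $z_k\ge-2H$ and $\lambda x_k=Q^\circ-W-\ell_k\le4H$, so (10) applies.

Put $G_k=e^{\beta g_k}-1$ and $D_k=E^\circ x_k=\mathrm{KL}(\pi^\circ\|\pi_k)$. Jensen's inequality gives $\gamma(e^{\beta z_k/\gamma}-1)\le TG_k$. Also $E^\circ e^{-x_k}=1$. Substituting (10) into (11) and averaging under $\pi^\circ$ yields

$$
G_k\le RG_k-\frac\tau2D_k+\frac{D_k-D_{k+1}}\kappa\le RG_k+\frac{(1-\rho)D_k-D_{k+1}}\kappa,
$$

because $\tau\kappa/2\ge\rho$. With $\Phi_k=\Gamma(D_k/\kappa)\ge0$, we conclude that

$$
\beta g_k\le G_k\le(1-\rho)\Phi_k-\Phi_{k+1}.\tag{12}
$$

**Telescoping.** Since $Q^\circ\le1+TW$, we have $\lambda D_0=E^\circ Q^\circ-W\le1+RW-W$. Hence $\lambda\Gamma D_0\le H-W\le2H$, and $\Phi_0\le12H/(5\lambda)$.

Multiply (12) by $(1-\rho)^{-k-1}$ and sum over $k<K$. The multipliers add up to $((1-\rho)^{-K}-1)/\rho$. Writing $w_k$ for the normalized multipliers, we obtain

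$$
\sum_{k<K}w_kg_k\le\frac{\rho\,\Phi_0}{\beta\,((1-\rho)^{-K}-1)}\le\frac H{e^{\rho K}-1}.
$$

By (6),

$$
\bar Q_K\ge\sum_{k<K}w_kQ_k\ge Q^\circ-T\sum_{k<K}w_kg_k\ge Q^\circ-\frac H{e^{\rho K}-1}.\qquad∎
$$

#### A.4.3 Proof of Lemma A.3

We first show that discounting absorbs small quadratic terms.

**Lemma A.6 (Quadratic Comparison).** *Let $c>0$, $|h|\le c$ and $b,b'\ge0$. If*

$$
h\le Rh+\frac{h^2+E^\circ(Th)^2}{12cH}+b-b',
$$

*then $h\le\Gamma(\frac32b-\frac12b')$.*

*Proof.* Let $\varphi(x)=x+x^2/(4c)$. Then $\varphi(h)-\varphi(Rh)=t\,(h-Rh)$, where $t=1+\frac{h+Rh}{4c}\in[\frac12,\frac32]$. Therefore

$$
\varphi(h)\le\varphi(Rh)+\frac{h^2+E^\circ(Th)^2}{8cH}+\tfrac32b-\tfrac12b'.
$$

Jensen's inequality gives $(Rh)^2\le E^\circ(Th)^2\le\gamma R(h^2)$, so

$$
h+\frac{2H-1}{8cH}h^2\le Rh+\frac{\gamma(2H+1)}{8cH}R(h^2)+\tfrac32b-\tfrac12b'.
$$

Call the left side $\tilde h$. Since $\gamma(2H+1)=2H-2+\gamma\le2H-1$, we have $\tilde h\le R\tilde h+\frac32b-\frac12b'$. Hence $h\le\tilde h\le\Gamma(\frac32b-\frac12b')$. ∎

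To prove Lemma A.3, let $h=(W-V_k)_+/\lambda$ and $z=Th$. We drop the index $k$ from $d,v,n,\nu$. Since $0\le\bar Q_k\le H$, we have $\lambda\mathrm{KL}(\pi_k\|\pi_0)\le H$ and $V_k\ge-2H$. Thus $h$ and $z$ take values in $[0,N]$.

By (2), $W-V_k=E_{\pi_k}(Q^\circ-Q_k)+\lambda\mathrm{KL}(\pi_k\|\pi^\circ)$. With (6), this gives

$$
h\le E_{\pi_k}z+\mathrm{KL}(\pi_k\|\pi^\circ).\tag{13}
$$

For the first term, (7) and $d\le d_K$ give

$$
\pi_k/\pi^\circ\le e^{v_-}(1+y)\le1+2v_-+2y .
$$

With $M=24NH$, we have

$$
2v_-z\le z^2/M+M\nu,\qquad2yz\le z^2/M+M\omega .
$$

The first of these follows from AM-GM and (7). The second follows from AM-GM when $y\le1$, and from $z\le N$ when $y>1$. Hence

$$
E_{\pi_k}z\le Rh+\frac{E^\circ z^2}{12NH}+24NH(\nu+E^\circ\omega).
$$

For the second term of (13), note that

$$
E^\circ[de^d-e^d+1]=e^v\,\mathrm{KL}(\pi_k\|\pi^\circ)+(ve^v-e^v+1)\ge\tfrac12\mathrm{KL}(\pi_k\|\pi^\circ).
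$$

If $d\le0$, the integrand is $1-e^{-n}(1+n)\le n^2/2$. If $d>0$, it is at most $d(e^d-1)\le N\omega$, because $d\le\min\{y,N\}$ and $e^d-1\le y$. So $\mathrm{KL}(\pi_k\|\pi^\circ)\le\nu+2NE^\circ\omega$.

Combining these bounds gives

$$
h\le Rh+\frac{E^\circ(Th)^2}{12NH}+26NH(\nu+p).
$$

We replaced $E^\circ\omega$ by $p$, which is valid because the inequality follows from $h\le N$ wherever $p=1$. Lemma A.6 with $c=N$ now gives $h\le39NH(\Delta_k+\sigma)\le\Lambda(\Delta_k+\sigma)$. ∎

#### A.4.4 Proof of Lemma A.4

We drop the index $K$ from $\bar\pi,\bar Q,d,v,n,\nu$, and set

$$
m=\frac{V_\lambda^{\bar\pi}-W}\lambda,\qquad c=\frac1{12H},\qquad\mu=\min\{m,c\},\qquad z=T\mu .
$$

Lemma A.1 gives $m\ge v\ge-\eta\ge-c$, so $|\mu|\le c$. Lemma A.1 also allows us to apply (6) to $(Q_\lambda^{\bar\pi},V_\lambda^{\bar\pi})$. Therefore

$$
(Q_\lambda^{\bar\pi}-Q^\circ)/\lambda\ge\max\{d,Tm\}\ge\max\{d,z\}.
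$$

Since $V_\lambda^{\bar\pi}-\operatorname{lse}\bar Q=E_{\bar\pi}(Q_\lambda^{\bar\pi}-\bar Q)$, it follows that

$$
m\ge v+e^{-v}E^\circ\big[e^d(z-d)_+\big].
$$

Exponentiating and using $e^x\ge1+x$, we get

$$
e^m-1\ge E^\circ Y,\qquad\text{where }Y=e^d-1+e^d(z-d)_+.\tag{14}
$$

We claim that

$$
Y\ge z-\tfrac12z^2+\tfrac12\omega-n^2.\tag{15}
$$

If $d=-n\le0$, then $\omega=0$ and

$$
Y\ge e^{-n}(1+n+z)-1\ge-\tfrac12n^2+z-n|z|\ge z-\tfrac12z^2-n^2 .
$$

If $d>0$, then $Y\ge y$ and $Y\ge y+z-d\ge z$. With $t=\min\{y,1\}$, we have $t^2\le ty=\omega$, and so

$$
Y\ge z+t(y-z)\ge z+\omega-\tfrac12t^2-\tfrac12z^2\ge z+\tfrac12\omega-\tfrac12z^2 .
$$

This proves (15).

At a state where $m<c$, we have $e^m-1\le\mu+\mu^2$. There (14) and (15) give

$$
\mu\ge R\mu-\mu^2-E^\circ z^2-\nu+\tfrac12p .
$$

At a state where $m\ge c$, we have $R\mu\le\gamma c$, and hence $\mu=c\ge R\mu+(c/H)p$.

Since $12cH=1$, the function $h=-\mu$ satisfies the hypothesis of Lemma A.6 at every state, with $b=\nu$ and $b'=p/(12H^2)$. We conclude that

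$$
m\ge\mu\ge\frac\sigma{24H^2}-\tfrac32\Delta_K.\qquad∎
$$

#### A.4.5 Proof of Lemma A.5

For $x\ge0$, let $\chi(x)=\int_0^x(1-t/c)_+\,dt$. This function is concave and nondecreasing. It satisfies $0\le\chi(x)\le x$ and

$$
\chi(x)-x\chi'(x)=\frac{\min\{x,c\}^2}{2c}.
$$

Let $z=Th$. Jensen's inequality and the tangent bound at $z$ give

$$
T\chi(h)\le\gamma\chi(z/\gamma)\le\gamma\chi(z)+(1-\gamma)z\chi'(z)=\chi(z)-\frac{\min\{z,c\}^2}{2cH}.
$$

Moreover, $E^\circ\chi(z)\le\chi(Rh)\le\chi(h)$. Averaging under $\pi^\circ$ therefore gives

$$
E^\circ\big[\min\{z,c\}^2\big]\le2cH\big(\chi(h)-R\chi(h)\big).
$$

Applying $\Gamma$ turns the right side into $2cH\chi(h)$, which is at most $2cHh$. ∎
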